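# Simultaneous inference of quantile curves and surfaces for nonstationary time series under optimal dependence conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal deviation of local linear quantile estimates for a locally stationary time series. Its Gumbel limit is known for one quantile level and geometrically decaying dependence. We find the critical exponent of algebraic decay as an explicit function of the moment order and the bandwidth. Above this exponent the limit holds, and below it the coverage of the resulting band can collapse. For fourth moments and bandwidth $n^{-1/5}$, the critical exponent is $17/16$. We also obtain a Gumbel limit jointly over time and an interval of quantile levels, with explicit centering, and determine its critical exponent, which is $3/2$ in the same case. No smoothness of the conditional densities is needed. A data-driven simultaneous confidence surface follows.

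## 1. Introduction

A simultaneous confidence band shows which shapes of an unknown curve are compatible with the data. Since Bickel and Rosenblatt (1973), such bands have often been calibrated by a Gumbel limit for the maximal deviation of a kernel estimate. For time series, it is important to know how much dependence this calibration tolerates.

This paper answers that question for the quantiles of a locally stationary process. We use the model of Zhou and Wu (2009),
$$
X_i=G(t_i,\mathcal F_i),\qquad t_i=i/n,\qquad \mathcal F_i=(\ldots,\varepsilon_{i-1},\varepsilon_i),\qquad i=1,\ldots,n,
$$
where the $\varepsilon_i$ are i.i.d. random elements and $G$ is measurable. We also let the quantile level range over an interval. This is needed when, as in studies of climate trends, one does not know beforehand which part of the distribution is changing.

The closest earlier result is Theorem 1 of Zhou (2010). It gives the Gumbel limit for one level under geometric decay of dependence, summability conditions on three derivatives of the conditional distribution function, and bandwidths larger than $n^{-1/2}\log^5n$. That paper remarks that a sufficiently fast algebraic decay would also do, but gives no rate. The extensions to quantile regression by Wu and Zhou (2017) and Dhar and Wu (2023) retain a fixed level and geometric decay.

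Sufficient conditions of algebraic type are available for density and mean regression estimates [Liu and Wu (2010)] and for M-estimates with smooth loss [Karmakar, Richter and Wu (2022)]. Wu and Zhou (2018) treat long-memory linear processes, and Luo and Zhou (2026) treat sieve M-regression for stationary series. Inference that is uniform in the level has been developed for independent data by Qu and Yoon (2015) and Belloni et al. (2019), using simulated critical values. Dette and Wu (2021) construct bootstrap surfaces for the mean of a functional time series.

We make three contributions.

1. We prove the Gumbel limit for one level when the dependence measure is $O(k^{-\beta})$ and $\beta$ exceeds an explicit exponent $\beta_0$.
2. We prove a Gumbel limit over time and level jointly when $\beta>\max(\beta_0,3/2)$.
3. We show that neither exponent can be lowered under our assumptions, for any moment order $p\ge2$ and any admissible bandwidth.

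To our knowledge, neither the critical exponents nor the joint limit law has been obtained before. We do not use a strong approximation of the partial sums of the whole series. Instead we remove the dependence one scale at a time within each smoothing window, and discretize each scale only as finely as that scale requires.

Section 2 defines the estimator and the dependence measures. Section 3 states the limit theorem and its optimality. Section 4 deals with the nuisance functions, and Section 5 contains the proofs.

## 2. Preliminaries

We write $\|\cdot\|_p$ for the $\mathcal L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\mathcal P_k=E(\cdot\mid\mathcal F_k)-E(\cdot\mid\mathcal F_{k-1})$. The letters $c$ and $C$ denote positive constants whose values may change. Fix a set of levels $A=[\alpha_0,\alpha_1]\subset(0,1)$, of length $|A|$. The case $|A|=0$ is that of a single curve.

### 2.1. Local linear quantile estimator

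Let $\zeta_i(t)=G(t,\mathcal F_i)$ have distribution function $F(t,\cdot)$, density $f(t,\cdot)$ and $\alpha$th quantile $Q_\alpha(t)$. Put $f_\alpha(t)=f(t,Q_\alpha(t))$. Given a kernel $K$ and a bandwidth $b=b_n$, let $(\hat Q_\alpha(t),\hat Q'_\alpha(t))$ be any minimizer over $(a_0,a_1)$ of
$$
\sum_{i=1}^n K(v_i)\,\rho_\alpha\big(X_i-a_0-a_1(t_i-t)\big),\qquad v_i=v_i(t)=\frac{t_i-t}{b},
$$
where $\rho_\alpha(x)=\alpha x^++(1-\alpha)(-x)^+$. Write $N=nb$, $L=\log n$ and $\mathcal T_n=[b,1-b]$.

### 2.2. The dependence measures

Put
$$
J(t,x,\mathcal F_i)=\mathbf 1\{\zeta_i(t)\le x\},\qquad F(t,x,\mathcal F_i)=P(\zeta_{i+1}(t)\le x\mid\mathcal F_i).
$$
Let $\mathcal F_k^*$ be $\mathcal F_k$ with $\varepsilon_0$ replaced by an independent copy $\varepsilon_0'$. Following Wu (2005a), let
$$
\delta_F(k,p)=\sup_{t,x}\|F(t,x,\mathcal F_k)-F(t,x,\mathcal F_k^*)\|_p,
$$
and define $\delta_J(k,p)$ in the same way. We work with
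$$
\theta(k,p)=\sup_{t,x}\Big\|E\big[\,|J(t,x,\mathcal F_k)-J(t,x,\mathcal F^*_k)|\ \big|\ \mathcal F_{k-1},\varepsilon_0'\big]\Big\|_p,\qquad k\ge1 .
$$
By Jensen's inequality,
$$
\delta_F(k-1,p)\le\theta(k,p)\le\delta_J(k,p).\tag{1}
$$

The first inequality is an equality if $G$ is nondecreasing in a real-valued current innovation, because the two events being compared are then nested. This covers linear processes and location-scale models. For example, suppose $\zeta_i(t)=\mu(t)+\sum_{k\ge0}a_k(t)\varepsilon_{i-k}$ with $\inf_t a_0(t)>0$, and suppose $\varepsilon_0\in\mathcal L^p$ has a bounded density. Then $\theta(k,p)\le C\sup_t|a_k(t)|$.

## 3. Main results

### 3.1. Assumptions

Define the long-run covariance
$$
\Gamma_t(\alpha,\alpha')=\sum_{k\in\mathbb Z}\operatorname{cov}\big[J(t,Q_\alpha(t),\mathcal F_0),\,J(t,Q_{\alpha'}(t),\mathcal F_k)\big].
$$
Let $\sigma^2(t,\alpha)=\Gamma_t(\alpha,\alpha)$, and let $R_t(\alpha,\alpha')$ be the corresponding correlation. Below, $t$ ranges over $[0,1]$ and $\alpha$ over $A$.

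- **(A1)** $f$ is Lipschitz on $[0,1]\times\mathbb R$, and $\inf_{t,\alpha}f_\alpha(t)>0$.
- **(A2)** $\sigma(t,\alpha)>0$, and $|R_t(\alpha,\alpha')|<1$ for $\alpha\ne\alpha'$.
- **(A3)** $\|\zeta_0(t)-\zeta_0(t')\|_1\le C|t-t'|$.
- **(A4)** $Q_\alpha(t)$ and its time derivatives $Q'_\alpha(t)$, $Q''_\alpha(t)$ are Lipschitz in $(t,\alpha)$.
- **(A5)** $\theta(k,p)=O(k^{-\beta})$, where $p\ge2$ and $\beta>1$.
- **(A6)** Almost surely, $F(t,\cdot,\mathcal F_0)$ has a density bounded by a constant $C_0$.
- **(K1)** $K$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.
- **(B1)** $nb^7\log n\to0$ and $\log(1/b)/\log n\to\lambda\in[1/7,1)$.

Put $\phi=\int K^2$, $\mu_2=\int v^2K(v)\,dv$ and $\mathfrak C=\phi^{-1}\int(K')^2$. For a single curve, the second part of (A2) is void, and (A4) is weaker than $Q_\alpha\in\mathcal C^3[0,1]$. Condition (K1) entails $K(\pm1)=0$. Kernels with jumps require a different centering even for independent data [Bickel and Rosenblatt (1973)].

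### 3.2. Simultaneous confidence bands and surfaces

For $\mathcal S\subset\mathcal T_n$, let
$$
\mathcal M_n(\mathcal S)=\sup_{t\in\mathcal S,\ \alpha\in A}\frac{\sqrt N f_\alpha(t)}{\sqrt\phi\,\sigma(t,\alpha)}\Big|\hat Q_\alpha(t)-Q_\alpha(t)-\tfrac12\mu_2b^2Q''_\alpha(t)\Big| ,
$$
and put $\mathcal M_n=\mathcal M_n(\mathcal T_n)$. Define
$$
\beta_0=\max\Big\{1+\frac{1-3\lambda}{2p(1-\lambda)},\ \ 1+\frac{\lambda}{p(1-\lambda)},\ \ \frac12+\frac{1+\lambda}{p(1-\lambda)}\Big\}.
$$
If $|A|=0$, set $\beta^*=\beta_0$ and $\kappa_n=1$. If $|A|>0$, set
$$
\beta^*=\max\{\beta_0,3/2\},\qquad \kappa_n=\log(1/b)\int_0^1\!\!\int_A\frac{d\alpha\,dt}{\sigma^2(t,\alpha)} .
$$
In both cases let
$$
u_n(x)=\sqrt{2\log(1/b)}+\frac{x+\log\{\kappa_n\sqrt{\mathfrak C}/(2\pi)\}}{\sqrt{2\log(1/b)}} .
$$

**Theorem 1.** *Assume (A1)–(A6), (K1) and (B1). If $\beta>\beta^*$, then for every $x\in\mathbb R$,*
$$
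\lim_{n\to\infty}P\big(\mathcal M_n\le u_n(x)\big)=e^{-2e^{-x}} .\tag{2}
$$

For $p=4$, the critical exponents at some typical bandwidths are as follows.

| $\lambda$ | $1/7$ | $1/5$ | $1/3$ | $1/2$ | $2/3$ |
|---|---|---|---|---|---|
| One level | $13/12$ | $17/16$ | $9/8$ | $5/4$ | $7/4$ |
| Interval of levels | $3/2$ | $3/2$ | $3/2$ | $3/2$ | $7/4$ |

For $|A|=0$, (2) is exactly the conclusion of Theorem 1 of Zhou (2010). Along subsequences, the bandwidths allowed there satisfy (B1) with $\lambda\le1/2$. Hence any $\beta>5/4$ with $p=4$ suffices for all of them.

**Remark 1.** Let $F_1$ denote the conditional density, and suppose that $\sum_k\delta_{F_1}(k,2)<\infty$. Then the proof gives (2) for $|A|>0$ under the rate condition (7) below, without requiring $\beta>3/2$. If in addition (A5) holds for every $p$, any $\beta>1$ suffices, for curves and for surfaces.

### 3.3. Optimality of the dependence conditions

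**Theorem 2.** *Fix $A$ and $p\ge2$, and let (K1) and (B1) hold. For every $\beta\in(1,\beta^*)$ there is a process satisfying (A1)–(A6), with $\theta(k,p)=\delta_F(k-1,p)$, such that*
$$
\liminf_{n\to\infty}P\big(\mathcal M_n\le u_n(x)\big)=0\qquad\text{for every }x\in\mathbb R .
$$

Thus only the boundary case $\beta=\beta^*$ is left open. Each term of $\beta^*$ corresponds to a different obstruction. The first term of $\beta_0$ comes from disturbances that follow a biased fitted line. The second comes from weak disturbances lasting almost a whole window, and the third from strong ones lasting about $\sqrt N$ observations. Below $3/2$, the limiting field can be rougher in $\alpha$ than Brownian motion.

The dependence conditions of Zhou (2010) are stated for $F$ and its derivatives, while the proof there uses geometric decay of $\delta_J$. By (1), Theorem 1 covers the latter hypothesis, and it covers the former for models monotone in the current innovation. In general, conditions on $F$ alone do not suffice, which is why (A5) is stated for $\theta$.

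**Proposition 1.** *There is a stationary process satisfying conditions (A1)–(A6) of Zhou (2010), with $\delta_F(k,p)=0$ for all $k\ge1$, such that $P(\mathcal M_n\le u_n(x))\to0$ for every $x$ when $A=\{1/2\}$ and $b=n^{-1/5}$.*

## 4. Implementation

The nuisance functions can be estimated under the same dependence condition. For given $(t,\alpha)$, let $\hat e_i=X_i-\hat Q_\alpha(t)-\hat Q'_\alpha(t)(t_i-t)$. Put $g=\lceil L^4\rceil$ and $l=\lfloor N/g\rfloor$. Let $B_1,\ldots,B_g$ be consecutive blocks of $l$ integers, starting at $\lceil n(t-b/2)\rceil$. Define
$$
\hat f_\alpha(t)=\frac1{2\sqrt N}\sum_iK(v_i)\,\mathbf 1\{-1<\sqrt N\hat e_i\le1\},
$$
$$
\hat\sigma^2(t,\alpha)=\frac1{gl}\sum_{j=1}^g\Big(\sum_{i\in B_j}\big(\alpha-\mathbf 1\{\hat e_i\le0\}\big)\Big)^2 .
$$
These choices do not depend on $p$ or $\beta$. They are made for the asymptotic theory and are not tuned for small samples. Let $\hat u_n$ be $u_n$ with $\hat\sigma$ in place of $\sigma$.

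**Corollary 1.** *Assume the conditions of Theorem 1 and $nb^5\log n\to0$. For $\gamma\in(0,1)$, let $x_\gamma=-\log\{-\frac12\log(1-\gamma)\}$. Then*
$$
P\Big(|\hat Q_\alpha(t)-Q_\alpha(t)|\le\frac{\sqrt\phi\,\hat\sigma(t,\alpha)}{\sqrt N\hat f_\alpha(t)}\,\hat u_n(x_\gamma)\ \text{ for all }t\in\mathcal T_n,\ \alpha\in A\Big)\to1-\gamma .
$$

## 5. Proofs

Lemmas 1–6 assume (A1)–(A6), (K1) and (B1). Put $m=\lceil N^{1/20}\rceil$. For a sequence $a=(a_i)$ and an interval of integers $B$, let
$$
|a|_B=\max_k\Big|\sum_{i\in B,\,i\le k}a_i\Big|.
$$
An event is called *overwhelming* if its complement has probability $O(n^{-r})$ for every $r$, uniformly in the indices involved. Polynomially many such events may be intersected.

We use the following inequality of Freedman (1975). If the $d_i$ are adapted, $d_i\le a$ and $E(d_i\mid\text{past})\le0$, then
$$
P\Big(\max_k\sum_{i\le k}d_i\ge z,\ \sum_iE(d_i^2\mid\text{past})\le v\Big)\le\exp\Big(-\frac{z^2}{2v+2az}\Big).\tag{3}
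$$

**Lemma 1.** *For arbitrary $(s_i,x_i)\in[0,1]\times\mathbb R$, let*
$$
J_i=J(s_i,x_i,\mathcal F_i),\qquad J_i^M=E(J_i\mid\varepsilon_{i-M+1},\ldots,\varepsilon_i),
$$
*and let $F_i$, $F_i^M$ be their conditional expectations given $\mathcal F_{i-1}$. Uniformly in $(s_i,x_i)$:*

*(a) $\|\mathcal P_{i-k}J_i\|+\|\mathcal P_{i-k}J_i^M\|\le C(1+k)^{-\beta}$ for $k\ge0$.*

*(b) $\big\|E(|J_i-J_i^M|\mid\mathcal F_{i-1})\big\|_p\le CM^{1-\beta}$.*

*(c) $\big\|\,|F-F^M|_B\big\|_p\le C\sqrt l\,M^{1-\beta}$ if $B$ has $l$ elements.*

*(d) Let $V_i$ be centered and $\mathcal F_i$-measurable, with $\|V_i\|\le a\le C$ and $\|\mathcal P_{i-k}V_i\|\le C(1+k)^{-\beta}$. Then $\|\sum w_iV_i\|\le Ca^{1-1/\beta}(\sum w_i^2)^{1/2}$ for all constants $w_i$.*

*Proof.* Let $J_{i,k}^*$ be $J_i$ with $\varepsilon_{i-k}$ replaced by an independent copy. Then
$$
\mathcal P_{i-k}J_i=E(J_i-J^*_{i,k}\mid\mathcal F_{i-k}),\qquad J_i^{k+1}-J_i^k=E(J_i-J_{i,k}^*\mid\varepsilon_{i-k},\ldots,\varepsilon_i).
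$$
Conditional expectations on sets of independent coordinates commute, so the first identity gives (a). The second gives $\|E(|J_i^{k+1}-J_i^k|\mid\mathcal F_{i-1})\|_p\le\theta(k,p)$. Summing over $k\ge M$ gives (b).

For fixed $k$, the variables $F_i^{k+1}-F_i^k$ are reversed martingale differences in $i$, with $\mathcal L^p$ norm at most $\theta(k,p)$. The inequalities of Burkholder and Doob, summed over $k\ge M$, give (c).

For (d), write $V_i=\sum_{k\ge0}\mathcal P_{i-k}V_i$, use orthogonality in $i$ for each $k$, and note that
$$
\sum_{k\ge0}\min\{a,C(1+k)^{-\beta}\}\le Ca^{1-1/\beta}.\qquad\square\tag{4}
$$

**Lemma 2.** *(i) $\Gamma_t(\alpha,\alpha')$ is Hölder continuous in $(t,\alpha,\alpha')$, and $\inf\sigma>0$.*

*(ii) If $|A|>0$ and $\beta>3/2$, then, uniformly as $h=|\alpha-\alpha'|\to0$,*
$$
1-R_t(\alpha,\alpha')=\frac{h}{2\sigma^2(t,\alpha)}\,(1+o(1)).
$$

*Proof.* Let $D(t,\alpha)=\sum_{k\ge0}\mathcal P_0J(t,Q_\alpha(t),\mathcal F_k)$. By stationarity and orthogonality, $\Gamma_t(\alpha,\alpha')=E[D(t,\alpha)D(t,\alpha')]$. Splitting according to whether $|\zeta_0(t)-\zeta_0(t')|$ exceeds $|t-t'|^{1/2}$, we obtain from (A3), (A4) and (A6) that
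$$
\|J(t,Q_\alpha(t),\mathcal F_0)-J(t',Q_{\alpha'}(t'),\mathcal F_0)\|^2\le C\big(|t-t'|^{1/2}+|\alpha-\alpha'|\big).\tag{5}
$$
By (4), $D$ is Hölder continuous in $\mathcal L^2$. With (A2) and compactness, this proves (i).

For (ii), let $\alpha'=\alpha+h$, $D=D(t,\alpha)$, $D'=D(t,\alpha')$ and $E_k=\{Q_\alpha(t)<\zeta_k(t)\le Q_{\alpha'}(t)\}$. Then $P(E_0)=h$ and $P(E_0\mid\mathcal F_{-1})\le Ch$. Hence
$$
\sum_{k\ge1}\|\mathcal P_0\mathbf 1_{E_k}\|^2=\operatorname{var}P(E_0\mid\mathcal F_{-1})\le Ch^2 .
$$
Use the Cauchy–Schwarz inequality for $k\le M$ and Lemma 1(a) for $k>M$, with $M=\lceil h^{-1/(\beta-1/2)}\rceil$. This gives
$$
\|D'-D-\mathbf 1_{E_0}\|\le C(h\sqrt M+M^{1-\beta})\le Ch^{(\beta-1)/(\beta-1/2)}=o(\sqrt h).\tag{6}
$$
In particular, $\|D'-D\|^2\sim h$.

Each term in the series for $D$ and $D'$ is bounded by 1. So for every $M$,
$$
|E[(D+D')\mathbf 1_{E_0}]|\le2Mh+C\sqrt h\,M^{1-\beta},
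$$
and this is $o(\sqrt h)$ for $M=\lceil h^{-1/4}\rceil$. Together with (6), it gives $\|D'\|^2-\|D\|^2=o(\sqrt h)$. Part (ii) now follows from
$$
1-R_t(\alpha,\alpha')=\frac{\|D'-D\|^2-(\|D'\|-\|D\|)^2}{2\|D\|\,\|D'\|}.\qquad\square
$$

Under the hypothesis of Remark 1, $\|\mathcal P_0\mathbf 1_{E_k}\|\le Ch\,\delta_{F_1}(k-1,2)$ for $k\ge1$. The left side of (6) is then $O(h)$, so (ii) holds for every $\beta>1$.

The critical exponents arise from the function
$$
\Pi_n(M)=\frac nM\Big(1+\frac{|A|M}{\sqrt N}\Big)\Big(1+\frac{b^2M}{\sqrt N}\Big)\Big(\frac{M^{3/2-\beta}}{\sqrt N}\Big)^p .
$$
It is convex in $\log M$, so on $[\sqrt N,N]$ it is at most $\Pi_n^*=\Pi_n(\sqrt N)+\Pi_n(N)$. We shall need
$$
\Pi^*_n=O(n^{-c})\quad\text{for some }c>0.\tag{7}
$$
By (B1),
$$
\begin{aligned}
L^{-1}\log\Pi_n(\sqrt N)&\to\tfrac12(1+\lambda)-\tfrac14p(1-\lambda)(2\beta-1),\\
L^{-1}\log\Pi_n(N)&\to\max\{\lambda,\tfrac12(1-3\lambda)\}+\tfrac12(1-\lambda)\mathbf 1\{|A|>0\}-p(1-\lambda)(\beta-1).
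\end{aligned}\tag{8}
$$
If $|A|=0$, (7) is therefore equivalent to $\beta>\beta_0$.

If $|A|>0$, the second limit equals $\max\{(1+\lambda)/2,\,1-2\lambda\}-p(1-\lambda)(\beta-1)$. For $\beta\ge3/2$ we have $\beta-1\ge(2\beta-1)/4$ and $p(\beta-1)\ge1$. So (7) holds whenever $\beta>\beta_0$ and $\beta\ge3/2$. If $\beta_0<3/2$, then by continuity it also holds for $\beta$ slightly below $3/2$.

Let $\mathbf z_i=(1,v_i)^\top$. Parametrize the candidate lines at $(t,\alpha)$ by $\xi=(\xi_0,\xi_1)^\top$, through
$$
x_i=x_i(t,\alpha,\xi)=Q_\alpha(t)+Q'_\alpha(t)(t_i-t)+\tfrac12\mu_2b^2Q''_\alpha(t)+N^{-1/2}\mathbf z_i^\top\xi .
$$
Let $A_n\subset A$ be a $1/n$-net with $O(n)$ points, and let $\bar\alpha$ be a point of $A_n$ nearest to $\alpha$. Define
$$
Y_i(\alpha)=\alpha-P\big(X_i\le Q_\alpha(t_i)\mid\varepsilon_{i-m+1},\ldots,\varepsilon_i\big),\qquad \mathcal N(t)=\{1\le i\le n:|t_i-t|\le b\}.
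$$

The next lemma is the main step. It uses the martingale decomposition of Wu (2005b), dyadic finite-dependence approximations as in Liu, Xiao and Wu (2013), and the truncation of Fuk and Nagaev (1971).

**Lemma 3.** *Assume (7). For some $c>0$, with probability tending to one,*
$$
\Big|\big(\mathbf 1\{X_i\le x_i\}-F(t_i,x_i)+Y_i(\bar\alpha)\big)_i\Big|_{\mathcal N(t)}\le N^{1/2-c}
$$
*for all $t\in\mathcal T_n$, $\alpha\in A$ and $|\xi|\le L$.*

*Proof.* Let $0<\delta\le\min\{1/10,(\beta-1)/60\}$ and $y=N^{1/2-\delta}$. In factors of the form $N^{C\delta}$, the constant depends only on $p$ and $\beta$. We take $\delta$ so small that $LN^{C\delta}\Pi_n^*\to0$ for all such factors below.

*Step 1: nets.* Cut $\mathcal T_n$ into $O(1/b)$ cells of length at most $b$. For a given cell, let $I$ be the union of its windows $\mathcal N(t)$, which has $O(N)$ elements. Let $\mathcal X$ be the set of vectors $x=(x_i(t,\alpha,\xi))_{i\in I}$ with $t$ in the cell, $\alpha\in A$ and $|\xi|\le2L$.

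The $t$-derivative of $Q_\alpha(t)+Q_\alpha'(t)(t_i-t)$ is $O(b)$. So (A4) gives
$$
\max_{i\in I}|x_i-x_i'|\le C\big\{|\alpha-\alpha'|+(b^2+LN^{-1/2})|t-t'|/b+N^{-1/2}|\xi-\xi'|\big\}.
$$
Hence, for $\rho\ge y/N$ and large $n$, $\mathcal X$ has a $\rho$-net in the maximum norm of size at most
$$
N^{4\delta}(1+|A|/\rho)(1+b^2/\rho).\tag{9}
$$
Take such a net, with $\rho=y/N$, for the subfamily $|\xi|\le L$. Shift each of its members by $+y/N$ and by $-y/N$ in all coordinates, and call the resulting set $\mathcal X_0\subset\mathcal X$. Every $x$ with $|\xi|\le L$ satisfies $x^-\le x\le x^+$ for some $x^\pm\in\mathcal X_0$ with $x_i^+-x_i^-=2y/N$.

We use the notation of Lemma 1 with $s_i=t_i$. Let $M_*$ be the largest number of the form $2^jm$ that does not exceed $N^{1-3\delta}$.

*Step 2: lags beyond $M_*$.* Write $J_i-J_i^{M_*}=a_i+d_i$, where $a_i=F_i-F_i^{M_*}$. The $d_i$ are martingale differences bounded by 2. By Lemma 1(b), their total conditional variance $V$ satisfies $\|V\|_p\le CNM_*^{1-\beta}$. With Lemma 1(c) and Markov's inequality, for each fixed $x$,
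$$
P(|a|_I>y)+P(V>y^2)\le N^{C\delta-p(\beta-1)} .
$$
By (9), the sum of these probabilities over all cells and all $x\in\mathcal X_0$ is at most $N^{C\delta}\Pi_n(N)$. By (3), $P(|d|_I>yL,\,V\le y^2)\le2e^{-cL^2}$. So with probability tending to one, $|J-J^{M_*}|_I\le2yL$ for all cells and all $x\in\mathcal X_0$.

*Step 3: intermediate lags.* Let $M=2^jm<M_*$. Write $J_i^{2M}-J_i^M=a_i+d_i$, now with $a_i=F_i^{2M}-F_i^M$. Cut $I$ into consecutive blocks $B$ of length $2M$, the last one possibly shorter. We claim that, outside an event of probability at most $N^{C\delta}\Pi_n^*+O(1/n)$,
$$
|a+d|_B\le C_1y\qquad\text{for all cells, all blocks and all }x\in\mathcal X_0 .\tag{10}
$$

Since $y^2/M\ge N^\delta$, (3) shows that $|d|_B\le y$ is overwhelming. If $2M\le y$, then $|a|_B\le y$ surely. Suppose that $2M>y$. By (A6), $a_i$ is Lipschitz in $x_i$, so it suffices to bound $|a|_B$ by $y$ on a net of the coarser radius $y/M$. There are $O(n/M)$ blocks in total. By Lemma 1(c) and (9), the probability of failure is at most
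$$
C\frac nM\,N^{4\delta}\Big(1+\frac{|A|M}y\Big)\Big(1+\frac{b^2M}y\Big)\Big(\frac{M^{3/2-\beta}}y\Big)^p\le N^{C\delta}\Pi_n^* .
$$
This proves the claim.

Now fix a cell and $x\in\mathcal X_0$, and let $T_B=\sum_{i\in B}(a_i+d_i)$. These sums are centered, and those with ordinal numbers of the same parity are independent. By Lemma 1(b) and (c),
$$
\sum_BET_B^2\le CNM^{1-\beta}\le CNm^{1-\beta}\le y^2 .
$$
The variables $\min(\pm T_B,C_1y)$ have nonpositive means and second moments at most $ET_B^2$. By (3), it is overwhelming that their partial sums within each parity class stay below $yL^2$. On the event (10), the truncation has no effect. Hence $|J^{2M}-J^M|_I\le CyL^2$.

Adding the $O(L)$ scales and using Step 2, we obtain, with probability tending to one,
$$
|J(x)-J^m(x)|_I\le CyL^3\qquad\text{for all cells and all }x\in\mathcal X_0.\tag{11}
$$

*Step 4: short lags.* Since $Nb^6\to0$, the brackets $x^\pm$ of $x(t,\alpha,\xi)$ satisfy $\max_{i\in I}|x_i^\pm-Q_{\bar\alpha}(t_i)|\le CN^{-1/3}$. There are polynomially many such pairs $(x^\pm,\bar\alpha)$. For each pair, the variables
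$$
J_i^m(x^\pm)-F(t_i,x^\pm_i)+Y_i(\bar\alpha)
$$
are centered and bounded, with variance $O(N^{-1/3})$. They are independent within each residue class modulo $m$. By (3), it is overwhelming that their partial sums are at most $mN^{1/3}L\le y$ in absolute value.

Finally, by monotonicity and (A6), each partial sum of $J_i(x)-F(t_i,x_i)$ lies between the corresponding sums for $x^-$ and $x^+$, up to an error $Cy$. Together with (11), this bounds the quantity in the lemma by $CyL^3$. $\square$

Let $H=\operatorname{diag}(1,\mu_2)$, and define
$$
\Psi(\xi)=N^{-1/2}\sum_iK(v_i)\mathbf z_i\big(\alpha-\mathbf 1\{X_i\le x_i\}\big),\qquad W(t,\alpha)=N^{-1/2}\sum_iK(v_i)\mathbf z_iY_i(\alpha).
$$
Their first coordinates are denoted by $\Psi_0$ and $W_0$. Let $\hat\xi$ be the parameter of the fitted line, so that
$$
\hat\xi_0=\sqrt N\big\{\hat Q_\alpha(t)-Q_\alpha(t)-\tfrac12\mu_2b^2Q_\alpha''(t)\big\}.
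$$
The vector $-\Psi(\xi)$ is a subgradient at $\xi$ of the convex function minimized by $\hat\xi$. Therefore
$$
\Psi(\xi)^\top(\hat\xi-\xi)\ge0\qquad\text{for every }\xi.\tag{12}
$$

**Lemma 4.** *Assume (7), and let $r_n=n^{-c}+\sqrt Nb^3=o(L^{-1/2})$, with $c$ small enough. With probability tending to one, for all $t\in\mathcal T_n$ and $\alpha\in A$,*
$$
\sup_{|\xi|\le L}\big|\Psi(\xi)-W(t,\bar\alpha)+f_\alpha(t)H\xi\big|\le Cr_n,\tag{13}
$$
$$
|W(t,\bar\alpha)|\le C\sqrt L,\qquad\big|f_\alpha(t)H\hat\xi-W(t,\bar\alpha)\big|\le Cr_n.\tag{14}
$$

*Proof.* For $i\in\mathcal N(t)$, conditions (A4) and (A1) give
$$
x_i-Q_\alpha(t_i)=\tfrac12b^2Q''_\alpha(t)(\mu_2-v_i^2)+N^{-1/2}\mathbf z_i^\top\xi+O(b^3),
$$
$$
F(t_i,x_i)-\alpha=\{f_\alpha(t)+O(b+LN^{-1/2})\}\,(x_i-Q_\alpha(t_i)).
$$
We have $\int K(v)(1,v)(\mu_2-v^2)\,dv=0$, and the Riemann sums have error $O(1/N)$. Thus $E\Psi(\xi)=-f_\alpha(t)H\xi+O(r_n)$. Lemma 3 and summation by parts now give (13).

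Let $w_i$ be bounded weights supported on $l\ge m$ consecutive integers. Form blocks of length $m$, separate them by parity, and apply Lemma 1(d) and (3). This gives
$$
P\Big(\Big|\sum_iw_iY_i(\alpha)\Big|>z\sqrt l\Big)\le4\exp\Big(-\frac{cz^2}{1+zm/\sqrt l}\Big).\tag{15}
$$
Also $|W(t,\alpha)-W(t',\alpha)|\le Cn|t-t'|$. A union bound over $A_n$ and an $n^{-2}$-net in $t$ proves the first part of (14).

Put $\xi^*=\{f_\alpha(t)H\}^{-1}W(t,\bar\alpha)$, and suppose that $|\hat\xi-\xi^*|>C_2r_n$. Let $e$ be the unit vector from $\xi^*$ toward $\hat\xi$, and take $\xi=\xi^*+C_2r_ne$. By (13), $\Psi(\xi)^\top e\le(C-cC_2)r_n$. This contradicts (12) when $C_2$ is large. $\square$

Let $r(s)=\phi^{-1}\int K(v)K(v+s)\,dv$. By (K1), $0\le r(s)<1$ for $s\ne0$, $r(s)=0$ for $|s|\ge2$, and $r(s)=1-\mathfrak Cs^2/2+o(s^2)$. Let $Z_\tau(s,\alpha)$ be a continuous centered Gaussian field with covariance $r(s-s')R_\tau(\alpha,\alpha')$. Put
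$$
q(\tau,T,u)=P\Big(\sup_{[0,T]\times A}|Z_\tau|>u\Big).
$$

We use the following consequence of Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1; 2015, Theorem 2). Let $S\in\mathbb R^d$, $d\ge3$, be a sum of $k\ge4$ independent centered vectors whose entries are bounded by $a/\sqrt k$, where $a\ge1$. Let $Z$ be a centered Gaussian vector with unit variances, whose covariances differ from those of $S$ by at most $\Delta\le1/2$. Then
$$
\sup_u\big|P(|S|_\infty\le u)-P(|Z|_\infty\le u)\big|\le C\Big(\frac{a^2\log^7(dk)}k\Big)^{1/6}+C\Delta^{1/3}\log^{2/3}\frac{2d}\Delta .\tag{16}
$$

**Lemma 5.** *Assume (7). Let $\mathcal S\subset\mathcal T_n$ be a union of intervals $[\tau_j,\tau_j+T_jb]$, with uniformly bounded $T_j$ and mutual distances at least $2b$. There is $\varrho_n=o(L^{-1/2})$ such that, uniformly in $u$,*
$$
\prod_j\{1-q(\tau_j,T_j,u-\varrho_n)\}-o(1)\le P(\mathcal M_n(\mathcal S)\le u)\le\prod_j\{1-q(\tau_j,T_j,u+\varrho_n)\}+o(1).
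$$

*Proof.* For $t$ in an $n^{-2}$-net of the $j$th interval and $\alpha\in A_n$, let
$$
V(t,\alpha)=\frac{W_0(t,\alpha)}{\sqrt\phi\,\sigma(\tau_j,\alpha)}.
$$
These variables form a vector $V$ of polynomial dimension. By Lemmas 2(i) and 4, $\mathcal M_n(\mathcal S)=|V|_\infty+o_P(L^{-1/2})$.

*Covariances.* In $V(t,\alpha)$, replace $Y_i(\alpha)$ by the stationary variable $\alpha-J(\tau_j,Q_\alpha(\tau_j),\mathcal F_i)$. By Lemma 1(b) and (5), the two differ in $\mathcal L^2$ by $O(m^{(1-\beta)/2}+b^{1/4})$. By Lemma 1(d), $V(t,\alpha)$ changes by $O(n^{-c})$ in $\mathcal L^2$.

By Lemma 1(a), the lag-$k$ cross-covariances of the stationary variables are $O((1+|k|)^{-\beta})$. Moreover,
$$
N^{-1}\sum_iK(v_i(t))K(v_{i+k}(t'))=\phi\,r\big((t-t')/b\big)+O\big(\min\{1,(1+|k|)/N\}\big).
$$
Summing over $k$, we see that the covariances of $V$ are within $O(n^{-c})$ of those of independent fields $Z_{\tau_j}$, evaluated at $((t-\tau_j)/b,\alpha)$.

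*Reduction to independent vectors.* Cut $\{1,\ldots,n\}$ into alternating long and short blocks, of lengths $m^3$ and $m$. In each coordinate of $V$, the short blocks contribute $O(N/m^3)$ independent centered terms of size $O(m/\sqrt N)$. Their sum has $\mathcal L^2$ norm $O(m^{-1/2})$. By Hoeffding's inequality, its maximum over all coordinates is $O_P(\sqrt{L/m})$. We may therefore delete the short blocks.

The long blocks contribute independent vectors. Let $k=\lceil3N/m^3\rceil$, and add together the vectors whose ordinal numbers are congruent modulo $k$. Two blocks in one class are more than $2N$ apart, so each coordinate involves at most one of them. We obtain $k$ independent vectors with entries of size $O(m^3/\sqrt N)$. Thus (16) applies with $a=Cm^{3/2}$ and $\Delta=O(n^{-c})$. Its right side tends to zero, because $a^2/k=O(m^6/N)$.

*Removal of the grid.* By Lemma 2(i), the fields $Z_\tau$ are Hölder continuous in $\mathcal L^2$, uniformly in $\tau$. Dudley's entropy bound and Borell's inequality show that their suprema differ from their grid maxima by $O_P(n^{-c})$, simultaneously in $j$. $\square$

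We next recall the Pickands–Piterbarg theorem [Piterbarg (1996), Theorem 7.1] in the form needed here. Let $Z$ be a continuous centered stationary Gaussian field with covariance $r(s)\psi(y)$. Suppose that $0\le\psi(y)<1$ for $y\ne0$, and that $\psi(y)=1-a|y|^\nu+o(|y|^\nu)$ with $a>0$ and $0<\nu\le2$. Then, as $u\to\infty$,
$$
P\Big(\sup_{[0,T]\times[0,Y]}Z>u\Big)\sim Y\mathcal H_\nu a^{1/\nu}u^{2/\nu}\cdot\frac{T\sqrt{\mathfrak C}}{2\pi}e^{-u^2/2}.\tag{17}
$$
Here $\mathcal H_\nu\in(0,\infty)$ is the Pickands constant, with $\mathcal H_1=1$, and we have inserted $\mathcal H_2=\pi^{-1/2}$. For the one-parameter process with covariance $r$, the factor before the dot is absent.

**Lemma 6.** *Fix $T>0$. If $|A|=0$, then $q(\tau,T,u)\sim\pi^{-1}T\sqrt{\mathfrak C}\,e^{-u^2/2}$. If $|A|>0$ and the conclusion of Lemma 2(ii) holds, then, uniformly in $\tau$,*
$$
q(\tau,T,u)\sim\pi^{-1}T\sqrt{\mathfrak C}\,\ell(\tau)\,u^2e^{-u^2/2},\qquad \ell(\tau)=\int_A\frac{d\alpha}{2\sigma^2(\tau,\alpha)} .
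$$

*Proof.* By (A2) and compactness, all correlations of $Z_\tau$ are at least $-1+c$. Borell's inequality, applied to the field of differences $Z_\tau(\cdot)-Z_\tau(\cdot)$, gives
$$
P(\sup Z_\tau>u,\ \inf Z_\tau<-u)\le\exp\Big(-\frac{(2u-C)^2}{2(4-2c)}\Big)=o(e^{-u^2/2}).
$$
So it suffices to evaluate $2P(\sup Z_\tau>u)$. This settles the case $|A|=0$.

For $|A|>0$, use the coordinate
$$
y=\int_{\alpha_0}^\alpha\frac{d\alpha'}{2\sigma^2(\tau,\alpha')}\in[0,\ell(\tau)].
$$
For independent data this is the classical time change of the standardized Brownian bridge; see Jaeschke (1979). By Lemma 2(ii), $1-R_\tau\sim|y-y'|$ uniformly. Fix $\delta\in(0,1)$.

For small $h$, we have $R_\tau\ge e^{-(1+\delta)|y-y'|}$ whenever $|y-y'|\le h$. Cover $[0,\ell(\tau)]$ by $\lceil\ell(\tau)/h\rceil$ intervals of length at most $h$. Since $r\ge0$, Slepian's inequality and (17) apply on each of them. A union bound gives the upper estimate, with $(1+\delta)(\ell(\tau)+h)$ in place of $\ell(\tau)$.

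For the lower estimate, (A2) and compactness provide $\eta\in(0,1)$ such that, for all $\tau,y,y'$,
$$
R_\tau\le\psi(y-y'),\qquad\psi(y)=1-\eta+\eta\big(1-(1-\delta)|y|/\eta\big)^+ .
$$
The function $\psi$ is a correlation function. Slepian's inequality and (17) give the lower estimate with $(1-\delta)\ell(\tau)$. The convergence in (17) is uniform for $Y$ in compact subsets of $(0,\infty)$, by monotonicity in $Y$. Now let $h$ and $\delta$ tend to zero. $\square$

**Proof of Theorem 1.** Condition (7) holds by the discussion after (8). Fix $T\ge2$, and cut $\mathcal T_n$ into alternating intervals of lengths $Tb$ and $2b$. Let $\mathcal S$ and $\mathcal S'$ be the unions of the intervals of the first and second kinds. Lemma 5 applies to both sets, and an incomplete last interval is negligible.

For $u=u_n(x)+o(L^{-1/2})$,
$$
u^2\sim2\log(1/b),\qquad e^{-u^2/2}\sim\frac{2\pi b\,e^{-x}}{\kappa_n\sqrt{\mathfrak C}} .
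$$
By Lemma 6 and the continuity of $\ell$, the probabilities $q(\tau_j,T,u)$ for $\mathcal S$ tend to zero uniformly, and their sum tends to $2e^{-x}T/(T+2)$. For $\mathcal S'$, the corresponding sum tends to $4e^{-x}/(T+2)$. Therefore
$$
P\big(\mathcal M_n(\mathcal S)\le u_n(x)\big)\to\exp\Big(-\frac{2Te^{-x}}{T+2}\Big),\qquad\limsup_nP\big(\mathcal M_n(\mathcal S')>u_n(x)\big)\le\frac{4e^{-x}}{T+2}.
$$
Letting $T\to\infty$ proves (2). $\square$

**Proof of Theorem 2.** We begin with a construction used in both cases below.

Choose an open interval $O\supset A$ with closure in $(0,1)$. Choose a distribution function $F_0$ with a bounded Lipschitz density, such that $F_0(x)=x$ on $O$. Let $\varepsilon_i=(U_i,\eta_i)$, where $U_i$ is uniform on $(0,1)$ and $\eta_i$ is an independent countable array of independent standard normal variables.

Let $\Delta_i(\cdot)$ be a stationary random function, determined by $\eta_{i-1},\eta_{i-2},\ldots$, that is centered, supported in $O$, and Lipschitz with constant $1/2$. Put
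$$
G(t,\mathcal F_i)=t^2+e_i,\qquad e_i=(F_0+\Delta_i)^{-1}(U_i).
$$
Then $e_i$ has law $F_0$, $Q_\alpha(t)=\alpha+t^2$ and $f_\alpha(t)=1$. So (A1), (A3), (A4) and (A6) hold. By monotonicity in $U_k$,
$$
\theta(k,p)=\delta_F(k-1,p)=\sup_x\|\Delta_k(x)-\Delta_k^*(x)\|_p,
$$
where the star indicates that $\varepsilon_0$ has been replaced.

Given all the $\eta$'s, the $e_i$ are independent. Hence $\Gamma=\Gamma^0+\Gamma^1$, where $\Gamma^1$ is the long-run covariance of $\Delta_i(\cdot)$, and $\Gamma^0$ is the expected Brownian bridge covariance at the points $\alpha+\Delta_0(\alpha)$. These points lie in $(0,1)$ and increase strictly with $\alpha$. So $\Gamma^0$ is strictly positive definite, and (A2) holds whenever (A5) does.

*Case 1: $\beta<\beta_0$.* By (8), for some $c_0>0$, one of $\Pi_n(\sqrt N)$ and $\Pi_n(N)$, computed with $|A|=0$, eventually exceeds $n^{c_0}$. Fix a sufficiently small $\delta>0$. Take $M=\lceil\sqrt Nn^{3\delta}\rceil$ in the first situation and $M=\lceil Nn^{-\delta}\rceil$ in the second. Put
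$$
h=\frac{\sqrt Nn^\delta}M,\qquad w=n^\delta h,\qquad d=\min\{M,\lceil Nw/b^2\rceil\},\qquad z=\sqrt{2\log(n^{1-\delta}/d)} .
$$
Then $M=o(N)$, $w\le n^{-\delta}$, and
$$
\frac nd\Big(\frac{M^{3/2-\beta}}{\sqrt N}\Big)^p\ge n^{c_0-C\delta}.\tag{18}
$$

We first build one disturbance, adapted to the sample size $n$. Choose $v_*\in(0,1)$ with $K(v_*)>0$, and let $\omega(s)=\min(1,s^+)$. Define
$$
Z_i=M^{-1/2}\sum_{k=0}^{M-1}\eta_{i-k,\lfloor k/d\rfloor},\qquad y_l=\alpha_0+b^2\{\mu_2-(v_*+l/N)^2\},
$$
$$
\Xi_i(x)=h\max_{1\le l\le M}\omega(Z_{i-l}-z+1)\,\omega(2-|x-y_l|/w).
$$
The function $\Xi_i$ takes values in $[0,h]$, has Lipschitz constant $n^{-\delta}$, and is supported in $O$ for large $n$. The $Z_i$ are standard normal. They are independent at distances of at least $d$, and $E(Z_i-Z_{i'})^2\le4|i-i'|/d$.

For fixed $x$, the indices $l$ with $|x-y_l|<2w$ form an interval with at most $Cd$ elements. By Dudley's bound and Borell's inequality, the maximum of $Z_{i-l}$ over this interval exceeds $z-1$ with probability at most $e^{-(z-C)^2/2}\le dn^{2\delta-1}$. Thus
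$$
E\Xi_i(x)\le hdn^{2\delta-1}.\tag{19}
$$
It is overwhelming that replacing $\varepsilon_0$ changes each $Z_i$ by at most $LM^{-1/2}$. The same probability bound and (18) therefore give, for large $n$,
$$
\|\Xi_k(x)-\Xi^*_k(x)\|_p\le CLhM^{-1/2}(dn^{2\delta-1})^{1/p}\le n^{-\delta}M^{-\beta}.\tag{20}
$$
The left side vanishes for $k\ge2M$.

Now choose large integers $n_1<n_2<\cdots$ such that
$$
\sum_jn_j^{-\delta}\le\tfrac14,\qquad\sum_{j'>j}n_{j'}^{-\delta}\le1/n_j,\qquad 2n_{j-1}\le\log n_j .
$$
Build $\Xi^{(j)}$ for the sample size $n_j$, using disjoint subarrays of $\eta$ for different $j$. Set $\Delta_i=\sum_j(\Xi_i^{(j)}-E\Xi_i^{(j)})$. This function has the required properties, and (20) gives (A5).

Let $n=n_j$ and $\Xi=\Xi^{(j)}$. The interval $[n/3,2n/3]$ contains at least $cn/d$ independent $Z_i$. Each exceeds $z$ with probability at least $cdn^{\delta-1}/z$. So with probability tending to one there is a first index $i_0$ in this interval with $Z_{i_0}\ge z$. Take $t=i_0/n-v_*b\in\mathcal T_n$ and $\alpha=\alpha_0$.

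Condition on the subarrays with index at least $j$. Then $t$ is fixed, the $e_i$ are $L$-dependent, and their distribution functions are $F_0+\Xi_i-E\Xi_i+O(1/n)$. Split the sum defining $\Psi$ into $O(L)$ sums of independent terms. Half-planes form a VC class, so symmetrization and Sauer's lemma show that $\Psi$ differs from its conditional mean by $O_P(L^{3/2})$, uniformly in $\xi$.

By (19), the terms $E\Xi_i$ contribute $O(bn^{3\delta})=o(1)$ to that mean. Also,
$$
x_i-t_i^2=\alpha_0+b^2(\mu_2-v_i^2)+N^{-1/2}\mathbf z_i^\top\xi,
$$
and $F_0$ is linear on $O$. Hence, uniformly over $|\xi|\le\sqrt Nw/2$,
$$
\Psi(\xi)=-H\xi-N^{-1/2}\sum_iK(v_i)\mathbf z_i\,\Xi_i(x_i-t_i^2)+o_P(n^\delta).\tag{21}
$$
The middle term is $O(\sqrt Nh)$, and $n^\delta\le\sqrt Nh$. As in Lemma 4, (12) now gives $|\hat\xi|\le C\sqrt Nh=o(\sqrt Nw)$ with probability tending to one.

For $i=i_0+l$ with $1\le l\le M$, we have $v_i=v_*+l/N$. So $|x_i-t_i^2-y_l|\le w$, and $\Xi_i(x_i-t_i^2)=h$ throughout the range of (21). Since $\Xi_i\ge0$ for all $i$ and $hM=\sqrt Nn^\delta$, it follows that $\Psi_0(\xi)\le-\xi_0-cn^\delta$ in that range.

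Apply (12) with $\xi=(\xi_0,\hat\xi_1)^\top$ and let $\xi_0\uparrow\hat\xi_0$. We get $\hat\xi_0\le-cn^\delta$. Thus $\mathcal M_{n_j}\ge cn_j^\delta$ with probability tending to one, which proves the theorem in this case.

*Case 2: $|A|>0$ and $\beta_0\le\beta<3/2$.* Increasing $\beta$ only strengthens (A5). We may therefore take $\beta$ so close to $3/2$ that (7) holds. Let $M_j=\lceil2^{j/(\beta-1/2)}\rceil$ and
$$
S_{ij}=\sin\Big(M_j^{-1/2}\sum_{k=1}^{M_j}\eta_{i-k,j}\Big).
$$
Define $S'_{ij}$ in the same way from an independent subarray. Let $\chi$ be a Lipschitz function supported in $O$ and equal to 1 on $A$. For a small constant $c_1>0$, put
$$
\Delta_i(x)=c_1\chi(x)\sum_{j\ge1}j^{-2}2^{-j}\big\{S_{ij}\cos(2^jx)+S'_{ij}\sin(2^jx)\big\}.
$$
This function has the required properties, and
$$
\theta(k,p)\le C\sum_{j:M_j\ge k}2^{-j}M_j^{-1/2}\le Ck^{-\beta}.
$$

Standard normal variables $Z,Z'$ with correlation $\rho$ satisfy $E[\sin Z\sin Z']=e^{-1}\sinh\rho$. So the long-run variance $s_j$ of $(S_{ij})_i$ is at least $M_j/e$. We have
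$$
\Gamma^1(\alpha,\alpha')=c_1^2\sum_jj^{-4}4^{-j}s_j\cos\{2^j(\alpha-\alpha')\}.
$$
Let $h=|\alpha-\alpha'|>0$, and choose $j\ge1$ with $1\le2^jh\le2$. Evaluate the quadratic form of $\Gamma=\Gamma^0+\Gamma^1$ at the vector $(1/\sigma(t,\alpha),-1/\sigma(t,\alpha'))$, and keep only the $j$th term of $\Gamma^1$. This gives
$$
1-R_t(\alpha,\alpha')\ge cj^{-4}4^{-j}M_j\{1-\cos(2^jh)\}\ge ah^\nu
$$
for some $a>0$, where $\nu$ is any fixed number in $\big(2-(\beta-1/2)^{-1},\,1\big)$.

Hence $R_t\le e^{-ah^\nu}$. Slepian's inequality and (17) yield
$$
q(\tau,2,u_n(x)+\varrho_n)\ge cbL^{1/\nu-1}.
$$
Apply Lemma 5 to at least $c/b$ intervals of length $2b$. We obtain
$$
P(\mathcal M_n\le u_n(x))\le\exp(-cL^{1/\nu-1})+o(1)\to0.\qquad\square
$$

**Proof of Proposition 1.** Let $\varepsilon_i=(Z_i,\eta_i)$ have independent components, with $Z_i$ standard normal and $\eta_i$ integer-valued. Take
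$$
P(\eta_0>k)=\frac{c_1}{(k+2)\log^2(k+2)},\qquad k\ge0,
$$
where $c_1>0$ is so small that these probabilities sum to at most $1/2$. Let $s_i=1$ if $\eta_{i-k}>k$ for some $k\ge0$, and let $s_i=-1$ otherwise. Then $Es_0\le0$. Put
$$
X_i=s_{i-1}Z_i+Z_{i-1}.
$$

Given $\mathcal F_{i-1}$, $X_i$ has law $N(Z_{i-1},1)$. So the conditional distribution function and its derivatives are bounded, and their dependence measures vanish for $k\ge1$. Given $(s_i)$, the process is Gaussian and 1-dependent, with lag-one correlations $s_{i-1}/2$. By the arcsine formula, the long-run variance at the median is
$$
\sigma^2=\tfrac14+\tfrac16Es_0\in[\tfrac1{12},\tfrac14].
$$
All the stated conditions therefore hold. The process $X_i^+=Z_i+Z_{i-1}$ has the same marginal law, but its long-run variance at the median is $5/12$.

Let $n'=\lfloor n/L^3\rfloor$. Since $nP(\eta_0>n')\to\infty$, with probability tending to one there is a first $i_0\in[1,n/2]$ with $\eta_{i_0}>n'$. Then $X_i=X_i^+$ for $i_0<i\le i_0+n'$, and $i_0$ is independent of $X^+$. Apply Theorem 1 to this stretch of $X^+$, with sample size $n'$ and bandwidth $N/n'$. It gives
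$$
\mathcal M_n\ge\big(\sqrt{5/3}-o_P(1)\big)\sqrt{2\log(1/b)},
$$
whereas $u_n(x)\sim\sqrt{2\log(1/b)}$. $\square$

**Proof of Corollary 1.** All bounds below are uniform in $(t,\alpha)$. With $e=(1,0)^\top$, we have $2\hat f_\alpha(t)=\Psi_0(\hat\xi-e)-\Psi_0(\hat\xi+e)$. So Lemma 4 gives $\hat f_\alpha(t)-f_\alpha(t)=O_P(n^{-c})$.

By Lemma 4 and $Nb^4\to0$, we have $|\alpha-F(t_i,x_i(t,\alpha,\hat\xi))|=O_P(\sqrt{L/N})$ on $\mathcal N(t)$. Let $U_j$ be $l^{-1/2}$ times the sum of $Y_i(\bar\alpha)$ over $B_j$, with the first $m$ terms omitted. By Lemma 3,
$$
\max_j\Big|l^{-1/2}\sum_{i\in B_j}(\alpha-\mathbf 1\{\hat e_i\le0\})-U_j\Big|=O_P(L^{-3/2}).
$$

The $U_j$ are independent. The covariance calculation in Lemma 5, with constant weights, gives $EU_j^2=\sigma^2(t,\alpha)+O(n^{-c})$. By (15), $|U_j|\le L$ is overwhelming, and the variables $\min(U_j^2,L^2)$ are uniformly subexponential. There are $O(n^2)$ choices of the starting index and of $\bar\alpha$. Bernstein's inequality and a union bound give
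$$
g^{-1}\sum_jU_j^2=\sigma^2(t,\alpha)+O_P(\sqrt{L/g}).
$$
Hence $\hat\sigma-\sigma=O_P(L^{-3/2})$.

It follows that $\hat u_n(x)-u_n(x)=o_P(L^{-1/2})$. Replacing $f_\alpha$ and $\sigma$ by their estimates and dropping the bias term changes $\mathcal M_n$ by $O_P(L^{-1}+\sqrt Nb^2)=o_P(L^{-1/2})$. Theorem 1 completes the proof. $\square$

## References

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics* **213** 4–29.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* **162** 47–70.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45** 2309–2352.

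Dette, H. and Wu, W. (2021). Confidence surfaces for the mean of locally stationary functional time series. arXiv:2109.03641.

Dhar, S. S. and Wu, W. (2023). Comparing time varying regression quantiles under shift invariance. *Bernoulli* **29** 1527–1554.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* **16** 643–660.

Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. *Ann. Statist.* **7** 108–115.

Karmakar, S., Richter, S. and Wu, W. B. (2022). Simultaneous inference for time-varying models. *J. Econometrics* **227** 408–428.

Liu, W. and Wu, W. B. (2010). Simultaneous nonparametric inference of time series. *Ann. Statist.* **38** 2388–2421.

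Liu, W., Xiao, H. and Wu, W. B. (2013). Probability and moment inequalities under dependence. *Statist. Sinica* **23** 1257–1272.

Luo, T. and Zhou, Z. (2026). Simultaneous inference for nonlinear time series, a sieve M-regression approach. arXiv:2605.02253.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. Amer. Math. Soc., Providence, RI.

Qu, Z. and Yoon, J. (2015). Nonparametric estimation and inference on conditional quantile processes. *J. Econometrics* **185** 1–19.

Wu, W. and Zhou, Z. (2017). Nonparametric inference for time-varying coefficient quantile regression. *J. Bus. Econom. Statist.* **35** 98–109.

Wu, W. and Zhou, Z. (2018). Simultaneous quantile inference for non-stationary long-memory time series. *Bernoulli* **24** 2991–3012.

Wu, W. B. (2005a). Nonlinear system theory: Another look at dependence. *Proc. Natl. Acad. Sci. USA* **102** 14150–14154.

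Wu, W. B. (2005b). On the Bahadur representation of sample quantiles for dependent sequences. *Ann. Statist.* **33** 1934–1963.

Zhou, Z. (2010). Nonparametric inference of quantile curves for nonstationary time series. *Ann. Statist.* **38** 2187–2217.

Zhou, Z. and Wu, W. B. (2009). Local linear quantile estimation for nonstationary time series. *Ann. Statist.* **37** 2696–2729.
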